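# Almost everywhere convergence of ergodic averages and of some algorithms for affine nonexpansive mappings in $L_p$ spaces, $1<p<\infty$, $p\ne2$

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $1<p<\infty$ and $p\neq 2$. We prove that every linear contraction of a real or complex $L_p$ space over a σ-finite measure satisfies the dominated and the pointwise ergodic theorem. This removes the positivity assumption from Akcoglu's theorem of 1975, which is known to be impossible for $p=2$. As a consequence, the implicit algorithm of Wen, Peng and Hu, and their explicit algorithm with $\alpha_n=(n+1)^{-\gamma}$, $0<\gamma\le1$, and step size in $(0,1)$, converge almost everywhere for every affine nonexpansive self-mapping of real $L_p$ that has a fixed point.

**Keywords** Pointwise ergodic theorem · Maximal inequality · Nonpositive contraction · Nonexpansive mapping · Duality mapping

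**Mathematics Subject Classification** 47A35 · 47H09 · 47H10

## 1 Introduction

In what follows $(\Omega,\mu)$ is a σ-finite measure space, $\mathbb K$ is $\mathbb R$ or $\mathbb C$, $1<p<\infty$ and $q=p/(p-1)$. We write $L_p=L_p(\Omega,\mu;\mathbb K)$, denote its norm by $\|\cdot\|$, and put

$$\langle x,\xi\rangle=\operatorname{Re}\int x\bar\xi\,d\mu,\qquad x\in L_p,\ \xi\in L_q .$$

Adjoints are taken with respect to this pairing. For $z\in\mathbb K$ let $Jz=|z|^{p-2}z$, with $J0=0$. Acting pointwise, $J$ is the duality mapping of $L_p$ with gauge $t^{p-1}$, and its inverse is the corresponding mapping of $L_q$. The normalized duality mapping is $j(x)=\|x\|^{2-p}Jx$.

Let $F(T)$ be the fixed point set of $T:L_p\to L_p$. The mapping $T$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. In the real case, it is a $\lambda$-strict pseudo-contraction, $0<\lambda<1$, if

$$\langle Tx-Ty,j(x-y)\rangle\le\|x-y\|^2-\lambda\|(I-T)x-(I-T)y\|^2,\qquad x,y\in L_p. \tag{1.1}$$

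By a *contraction* we always mean a $\mathbb K$-linear operator of norm at most one. It is *positive* if it preserves nonnegative functions.

In 2016, Wen, Peng and Hu [1], following Yao, Liou and Marino [2], studied two algorithms which, for one mapping defined on the whole space and a step size $\beta>0$, read

$$x_t=(1-\beta-t)x_t+\beta Tx_t,\qquad t\to0, \tag{1.2}$$

$$x_{n+1}=(1-\beta-\alpha_n)x_n+\beta Tx_n,\qquad n\ge1. \tag{1.3}$$

They considered norm convergence for strict pseudo-contractions in 2-uniformly smooth spaces with a weakly sequentially continuous duality mapping. In $L_p$, norm convergence of (1.2) is covered by a theorem of Reich [3]. But there the approximations are functions, and one would like to know whether they converge at almost every point. Results of this type, such as Wittmann's nonlinear ergodic theorem [4], rely on order preservation.

Already for affine $T$ the question contains a classical problem. The net (1.2) is then, up to translation, the net of Abel means of the linear part of $T$. Likewise, Halpern's iteration [5] with harmonic parameters produces the ergodic averages

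$$M_nf=\frac1n\sum_{m=0}^{n-1}T^mf .$$

In 1975, Akcoglu proved the following theorem.

**Theorem 1.1** (Akcoglu [6]) *If $T$ is a positive contraction of $L_p$, $1<p<\infty$, and $f\in L_p$, then $\|\sup_n|M_nf|\|\le q\|f\|$ and $M_nf$ converges almost everywhere.*

The theorem extends at once to operators dominated by a positive contraction. This class includes the operators of Dunford and Schwartz [7], the isometries treated by Ionescu Tulcea [8] and the Lamperti contractions of Kan [9]. Later work on positive operators concerns analytic contractions [10] and noncommutative spaces [11, 12]. A general contraction, however, has no positive majorant.

Almost everywhere convergence can fail for contractions of $L_2$ (Burkholder [13]), for contractions of $L_1$ (Chacon [14]), and for power-bounded operators on $L_p$ (Feder [15], Assani [16]). To our knowledge, the case of arbitrary contractions with $1<p<\infty$, $p\ne2$, has remained open. See [17, Sect. 5.2] for the background.

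We settle this case. Theorem 3.3 states that, for $1<p<\infty$, $p\ne2$, every contraction $T$ of $L_p$ satisfies

$$\Big\|\sup_{n\ge1}|M_nf|\Big\|\le C_p\|f\|,\qquad f\in L_p, \tag{1.4}$$

and that $M_nf$ converges almost everywhere. Corollary 3.5 applies this to (1.2) and (1.3) for affine mappings.

The substitute for positivity is an energy $\mathcal E(x)$, a discrete analogue of $\langle(I-T)^{1/2}x,Jx\rangle$. We show that, for $p\ne2$, certain smooth pointwise operations increase this energy by at most a constant factor. This can be viewed as a quantitative counterpart of Andô's description of contractive projections [18]. Its proof uses the idea of Plotkin [19] and Rudin [20] of superposing translates of a power function. The constant factor is then absorbed by passing to sufficiently lacunary times, and a pathwise argument, in the spirit of the proof of Doob's inequality in [21], gives the maximal estimate.

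## 2 Preliminaries

We write $X\lesssim Y$ if $X\le CY$, where $C$ depends only on $p$ and on fixed auxiliary functions, and not on the measure, the operator or the elements of $L_p$ involved. We write $X\approx Y$ if $X\lesssim Y\lesssim X$.

We use a version of the shifted Young functions of [22]. For $1<r<\infty$, $a,t\ge0$ and $x,y\in L_p$, put

$$\psi_r(a,t)=\int_0^t\max\{a,s\}^{r-2}s\,ds,\qquad \Delta(y,x)=\int\psi_p(|x|,|y-x|)\,d\mu .$$

**Lemma 2.1**

(a) *The function $\psi_r(a,\cdot)$ is convex and increasing, and $\psi_r(a,t)\approx(a+t)^{r-2}t^2$ with constants depending on $r$. In particular, changing $a$ or $t$ by a bounded factor changes $\psi_r$ by a bounded factor, and $\Delta(x,y)\approx\Delta(y,x)$.*

(b) *If $r>2$, then $\psi_r$ is nondecreasing in $a$. If $r<2$, it is nonincreasing in $a$, and $\psi_r(ca,t)\le c^{r-2}\psi_r(a,t)$ for $0<c\le1$.*

(c) *For $a,s,t\ge0$,*

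$$st\le\psi_p(a,t)+\psi_q(a^{p-1},s),$$

*with equality for $t=\max\{a^{p-1},s\}^{q-2}s$. Either term on the right may be given a factor $\epsilon\in(0,1)$, at the cost of a factor $C_\epsilon$ on the other.*

(d) $\Delta(y,x)\approx\frac1p(\|y\|^p-\|x\|^p)-\langle y-x,Jx\rangle$.

*Proof* Parts (a) and (b) follow from the definition. The derivatives of $\psi_p(a,\cdot)$ and $\psi_q(a^{p-1},\cdot)$ are mutually inverse, so (c) is Young's inequality. For the version with $\epsilon$, rescale $s$ and $t$ by reciprocal factors and use (a).

Part (d) holds pointwise. The case $x=0$ is clear, and by homogeneity we may take $x=1$. The function $(|y|^p-1)/p-\operatorname{Re}(y-1)$ is positive for $y\ne1$, has a nondegenerate minimum $0$ at $y=1$, and grows like $|y|^p$. Hence it is comparable with $\psi_p(1,|y-1|)$. □

For a contraction $S$ of $L_p$ put $e(S;x)=\langle x-Sx,Jx\rangle\ge0$.

**Lemma 2.2** *For every contraction $S$ and every $x\in L_p$,*

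$$\int\psi_p(|x|,|(I-S)x|)\,d\mu+\int\psi_q(|x|^{p-1},|(I-S^*)Jx|)\,d\mu\lesssim e(S;x).$$

*Proof* For the first integral, use Lemma 2.1(d) with $y=Sx$ and $\|Sx\|\le\|x\|$. For the second, apply the same argument to $S^*$ and $Jx$ in $L_q$, noting that $\langle x,(I-S^*)Jx\rangle=e(S;x)$. □

Now fix a contraction $T$, and put $A=I-T$ and

$$R_s=(I+sA)^{-1}=\frac1{1+s}\sum_{n\ge0}\Big(\frac s{1+s}\Big)^nT^n,\qquad s>0 .$$

The $R_s$ are commuting contractions and $I-R_s=sAR_s$. Multiplication by $(I+sA)(I+tA)$ verifies that, for $s,t>0$,

$$R_s-R_t=\Big(\frac ts-1\Big)(I-R_s)R_t, \tag{2.1}$$

$$I-R_s=\frac st(I-R_t)+\Big(1-\frac st\Big)(I-R_t)(I-R_s). \tag{2.2}$$

For $i\in\mathbb Z$ let $D_i=I-R_{4^i}$ and $e_i(x)=\langle D_ix,Jx\rangle\ge0$. Since $\|D_i\|\le2\min\{1,4^i\}$, the series $B=\sum_{i\in\mathbb Z}2^{-i}D_i$ converges absolutely. We define the *energy*

$$\mathcal E(x)=\langle Bx,Jx\rangle=\sum_{i\in\mathbb Z}2^{-i}e_i(x).$$

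It is self-dual: the energy of $Jx\in L_q$ with respect to $T^*$ equals $\mathcal E(x)$.

For $0\le w\in L_p$, $h\in L_p$ and $\xi\in L_q$ we also put

$$Q(w;h)=\sum_i2^{-i}\!\int\psi_p(w,|D_ih|)\,d\mu,\qquad Q^*(w;\xi)=\sum_i2^{-i}\!\int\psi_q(w^{p-1},|D_i^*\xi|)\,d\mu .$$

By Lemma 2.1(a), $Q(w;h_1+h_2)\lesssim Q(w;h_1)+Q(w;h_2)$, and likewise for $Q^*$.

**Lemma 2.3** *For all $w,h,\xi$ as above and all $x\in L_p$,*

$$\sum_i2^{-i}|\langle D_ih,\xi\rangle|\lesssim Q(w;h)+Q^*(w;\xi), \tag{2.3}$$

$$\mathcal E(x)\approx Q(|x|;x)\approx Q^*(|x|;Jx). \tag{2.4}$$

*Proof* Let $\Sigma$ be the left side of (2.3), which is finite. By (2.2), $D_i=\frac14D_{i+1}+\frac34D_iD_{i+1}$. Hence

$$\Sigma\le\frac12\Sigma+\frac34\sum_i2^{-i}|\langle D_{i+1}h,D_i^*\xi\rangle| .$$

Subtract $\Sigma/2$ and apply Lemma 2.1(c) pointwise with $a=w$. This gives (2.3), and also

$$\Sigma\le\epsilon Q^*(w;\xi)+C_\epsilon Q(w;h),\qquad \Sigma\le\epsilon Q(w;h)+C_\epsilon Q^*(w;\xi). \tag{2.5}$$

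Lemma 2.2 gives $Q(|x|;x)+Q^*(|x|;Jx)\lesssim\mathcal E(x)$. For $w=|x|$, $h=x$ and $\xi=Jx$ we have $\Sigma=\mathcal E(x)$. With $\epsilon$ small, the terms carrying the factor $\epsilon$ in (2.5) can therefore be absorbed, and (2.4) follows. □

**Lemma 2.4** *Let $f\in L_p$, and put*

$$N(s)=\|R_sf\|^p,\qquad u_k=R_{2\cdot4^k}f,\qquad \varepsilon_k=2^k\mathcal E(u_k)\quad(k\in\mathbb Z).$$

*Then $N$ is nonincreasing, and*

$$\Delta(R_sf,R_tf)\lesssim N(s)-N(t)\quad(s<t), \tag{2.6}$$

$$\sum_{k\in\mathbb Z}\varepsilon_k\lesssim\|f\|^p. \tag{2.7}$$

*Proof* For $s<t$, (2.1) gives

$$\langle R_sf-R_tf,JR_tf\rangle=(t/s-1)\,e(R_s;R_tf)\ge0 .$$

So Lemma 2.1(d) yields (2.6), and with it the monotonicity of $N$.

By (2.1) again, $D_iu_k=(2\cdot4^{k-i}-1)^{-1}(R_{4^i}f-u_k)$. The scalar factor has modulus at most $4^{i-k}$ if $i\le k$, and at most $2$ if $i>k$. Convexity gives $\psi_p(a,ct)\le c\,\psi_p(a,t)$ for $c\le1$. Thus (2.4) and (2.6) imply

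$$\varepsilon_k\lesssim\sum_i2^{k-i}\min\{1,4^{i-k}\}\,\Delta(R_{4^i}f,u_k)\lesssim\sum_{\nu\in\mathbb Z}2^{-|\nu|}\,|N(4^{k+\nu})-N(2\cdot4^k)| .$$

Since $N$ is monotone with values in $[0,\|f\|^p]$, we have $\sum_k|N(4^{k+\nu})-N(2\cdot4^k)|\le(|\nu|+1)\|f\|^p$. This proves (2.7). □

**Lemma 2.5** *If $i\ge0$ and $0\le n\le4^i$, then $e(T^n;x)\lesssim e_i(x)$ for all $x\in L_p$.*

*Proof* Let $t=4^i$ and $X=\max_{0\le n\le t}e(T^n;x)$. Let $1\le n\le t$. From $I-T^n=nAM_n$ we obtain $I-T^n=D_i(I-T^n)+(n/t)M_nD_i$. Hence

$$e(T^n;x)=\langle(I-T^n)x,D_i^*Jx\rangle+\frac nt\,e_i(x)-\frac nt\langle D_ix,(I-M_n^*)Jx\rangle .$$

Apply Lemma 2.1(c) with $a=|x|$, and then Lemma 2.2 to the contractions $T^n$, $M_n$ and $R_t$. This gives

$$e(T^n;x)\le\tfrac14e(T^n;x)+\tfrac14e(M_n;x)+Ce_i(x).$$

As $e(M_n;x)\le X$, we get $X\le\frac12X+Ce_i(x)$. □

The preceding lemmas hold also for $p=2$. The next one does not. Let $d=\dim_{\mathbb R}\mathbb K$. For $\tau\in\mathbb K$ and $z=(z_1,z_2)\in\mathbb K^2$, with Euclidean norm $|z|$, put

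$$\ell_\tau(z)=\frac{z_2-\tau z_1}{(1+|\tau|^2)^{1/2}},\qquad d\sigma(\tau)=\frac{d\tau}{\pi(1+|\tau|^2)^d}.$$

**Lemma 2.6** *Let $1<p<2$. Then*

$$\int\psi_p(|\ell_\tau(z)|,t)\,d\sigma(\tau)\lesssim\psi_p(|z|,t),\qquad z\in\mathbb K^2,\ t\ge0. \tag{2.8}$$

*Moreover, for every real-valued $g\in C_c^\infty(\mathbb K)$ there is a bounded continuous $\rho:\mathbb K\to\mathbb K$ such that*

$$g(z_2/z_1)\,Jz_1=\int J(\ell_\tau(z))\,\rho(\tau)\,d\sigma(\tau),\qquad z\in\mathbb K^2, \tag{2.9}$$

*where the left side is $0$ if $z_1=0$.*

*Proof* If $\theta$ is uniformly distributed on the unit sphere of $\mathbb K^2$, then $\tau=-\theta_1/\theta_2$ has law $\sigma$. Also $|\ell_\tau(z)|=|\theta_1z_1+\theta_2z_2|$ has the law of $|z||\theta_1|$. Since $p-2>-1$, the variable $|\theta_1|^{p-2}$ is integrable, and (2.8) follows from Lemma 2.1(b).

Identify $\mathbb K$ with $\mathbb R^d$, with scalar product $v\cdot\zeta$. By scaling and rotation invariance, $\int(1-\cos v\cdot\zeta)|\zeta|^{-p-d}d\zeta$ is a positive multiple of $|v|^p$. Taking gradients, we obtain

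$$Jv=c\int\sin(v\cdot\zeta)\,\zeta\,|\zeta|^{-p-d}\,d\zeta,\qquad c>0.$$

Because $1<p<2$, the integral of the modulus of the integrand is $C|v|^{p-1}$ with $C<\infty$.

Define $\varphi$ by its Fourier transform

$$\hat\varphi(\zeta)=\mathrm i\,c^{-1}(2\pi)^{-d}\,|\zeta|^{p+d}\zeta^{-1}\hat g(\zeta),$$

where $\zeta^{-1}$ is the inverse in $\mathbb K$. For $\mathbb K=\mathbb R$ the function $\varphi$ is real. The factor $|\zeta|^{p+d}\zeta^{-1}$ is smooth away from $0$ and homogeneous of degree $p+d-1$. In a smooth dyadic decomposition, the frequencies $|\zeta|\gtrsim1$ contribute a Schwartz function to $\varphi$. The frequencies $|\zeta|\approx2^{-\nu}$, $\nu\ge0$, contribute $O(2^{-\nu(p+2d-1)}(1+2^{-\nu}|\tau|)^{-6})$. Summing, we find that $\varphi$ is continuous and

$$|\varphi(\tau)|\lesssim(1+|\tau|)^{-(p+2d-1)}. \tag{2.10}$$

So Fubini's theorem applies. Writing the sine as a difference of exponentials, and replacing $\zeta$ by $-\zeta$ in one of the two terms, we get

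$$\int J(v-\tau)\varphi(\tau)\,d\tau=\frac c{\mathrm i}\int e^{\mathrm i v\cdot\zeta}\,\zeta|\zeta|^{-p-d}\hat\varphi(\zeta)\,d\zeta=g(v).$$

Take $v=z_2/z_1$ and multiply by $Jz_1$. Since $J$ is multiplicative, (2.9) holds for $z_1\ne0$ with

$$\rho(\tau)=\pi(1+|\tau|^2)^{d+(p-1)/2}\varphi(\tau),$$

which is bounded by (2.10). The case $z_1=0$ follows by continuity. □

## 3 Main result

In this section $1<p<\infty$ and $p\ne2$. In Theorems 3.1–3.3, $T$ is an arbitrary contraction of $L_p$, and the notation of Sect. 2 is in force.

Call $\chi:[0,\infty)\to(0,\infty)$ *admissible* if it is smooth, constant near $0$ and constant near $\infty$. Expressions such as $x\chi(|y|/|x|)$ are understood to vanish where $x=0$. We begin with the property that replaces positivity.

**Theorem 3.1** *For every admissible $\chi$ there is a constant $K=K(p,\chi)$ such that*

$$\mathcal E\big(x\chi(|y|/|x|)\big)\le K\big(\mathcal E(x)+\mathcal E(y)\big),\qquad x,y\in L_p. \tag{3.1}$$

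*Proof* We have $J(x\chi(|y|/|x|))=Jx\,\tilde\chi(|Jy|/|Jx|)$, where $\tilde\chi(t)=\chi(t^{q-1})^{p-1}$ is admissible. By self-duality of the energy we may therefore assume $1<p<2$. By homogeneity we may assume that $\chi=1$ on some interval $[t_0,\infty)$, $t_0>0$. Put

$$r=|y|/|x|,\qquad w=(|x|^2+|y|^2)^{1/2},\qquad E_0=\mathcal E(x)+\mathcal E(y).$$

By Lemma 2.1(b) and (2.4),

$$Q(w;x)+Q(w;y)\lesssim E_0. \tag{3.2}$$

First, let $g:[0,\infty)\to\mathbb R$ be smooth, compactly supported and constant near $0$. We claim that

$$Q^*(w;g(r)Jx)\lesssim E_0. \tag{3.3}$$

Put $x_\tau=\ell_\tau(x,y)\in L_p$. By linearity, $|D_ix_\tau|\le|D_ix|+|D_iy|$. Hence (2.4), (2.8) and (3.2) give

$$\int\mathcal E(x_\tau)\,d\sigma\lesssim\sum_i2^{-i}\iint\psi_p(|x_\tau|,|D_ix|+|D_iy|)\,d\sigma\,d\mu\lesssim E_0. \tag{3.4}$$

By (2.9), applied to $g(|\cdot|)$, the function $\xi=g(r)Jx$ is the Bochner integral $\int\rho(\tau)Jx_\tau\,d\sigma$ in $L_q$. Let $h\in L_p$. Using Lemma 2.1(c) with $a=|x_\tau|$, and then Lemma 2.2, we obtain

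$$\begin{aligned}
\langle h,D_i^*\xi\rangle&\le\|\rho\|_\infty\iint|h|\,|D_i^*Jx_\tau|\,d\mu\,d\sigma\\
&\le\epsilon\iint\psi_p(|x_\tau|,|h|)\,d\mu\,d\sigma+C_\epsilon\int e_i(x_\tau)\,d\sigma .
\end{aligned}$$

By (2.8), for a fixed small $\epsilon$ this implies

$$\langle h,D_i^*\xi\rangle-\int\psi_p(w,|h|)\,d\mu\le C\int e_i(x_\tau)\,d\sigma .$$

Choose $h$ with the argument of $D_i^*\xi$ and with the modulus that gives equality in Lemma 2.1(c) for $a=w$ and $s=|D_i^*\xi|$. Then $|h|\le\max\{w,|D_i^*\xi|^{q-1}\}$, so $h\in L_p$. The left side becomes $\int\psi_q(w^{p-1},|D_i^*\xi|)\,d\mu$. Multiplying by $2^{-i}$, summing and using (3.4), we get (3.3).

Next we transfer (3.3) to $L_p$. Suppose that $Jv=g(r)Jx$ with $g$ as above. Then $|v|\lesssim w$. Since $p<2<q$, Lemma 2.1(a), (b) and (2.4) yield

$$Q(w;v)\lesssim Q(|v|;v)\approx Q^*(|v|;Jv)\lesssim Q^*(w;Jv)\lesssim E_0. \tag{3.5}$$

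Take a smooth compactly supported $\omega:[0,\infty)\to[0,1]$ that equals $1$ on $[0,t_0]$, and now put

$$h=x(\chi(r)-1)=x\,\omega(r)^{q-1}\chi(r)-x\,\omega(r)^{q-1}.$$

Estimate (3.5) applies to the last two terms, with $g=\omega\chi^{p-1}$ and $g=\omega$ respectively. Thus

$$Q(w;h)\lesssim E_0. \tag{3.6}$$

Finally, fix $s_0>0$ so small that $1-s_0(\chi-1)\ge\frac12$. For $s\in\{-s_0,1\}$ put $z_s=x+sh$. Then

$$Jz_s-Jx=g_s(r)Jx,\qquad g_s=(1+s(\chi-1))^{p-1}-1,$$

and (3.3) applies to $g_s$. Also $Q(w;z_s)\lesssim E_0$ by (3.2) and (3.6). Therefore (2.3) bounds the last term of

$$\mathcal E(z_s)=\mathcal E(x)+s\langle Bh,Jx\rangle+\langle Bz_s,Jz_s-Jx\rangle$$

in modulus by $CE_0$. Taking $s=-s_0$ and using $\mathcal E(z_s)\ge0$, we find $\langle Bh,Jx\rangle\le CE_0$. Taking $s=1$ then gives (3.1). □

We now treat the implicit approximations $u_k=R_{2\cdot4^k}f$.

**Theorem 3.2** *For every $f\in L_p$ we have $\|\sup_{k\in\mathbb Z}|u_k|\|\lesssim\|f\|$.*

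*Proof* Fix a smooth $\chi$ such that $\chi(t)=t$ on $[2,3]$, $0\le\chi'\le1$, and $\chi'$ vanishes outside $[1,4]$. Then $\chi$ is admissible, $\chi\ge1$, and

$$t\le\chi(t)\le2\quad(0\le t\le2),\qquad 3\le\chi(t)\le t\quad(t\ge3). \tag{3.7}$$

Let $K$ be the constant of Theorem 3.1, and fix an integer $L\ge1$ with $2^L\ge2K$. It depends only on $p$.

Split $\mathbb Z$ into residue classes modulo $L$. By monotone convergence, it suffices to prove

$$\int\max_{0\le l\le n}|v_l|^p\,d\mu\lesssim\|f\|^p,\qquad v_l=u_{k_l},\quad k_l=k_0+lL, \tag{3.8}$$

uniformly in $k_0\in\mathbb Z$ and $n\ge1$.

First, we construct majorants of the $|v_l|$ with summable energies. Define recursively

$$m_{n+1}=0,\qquad m_l=v_l\,\chi(|m_{l+1}|/|v_l|),\quad l=n,\dots,0 .$$

Then $|m_l|\ge|v_l|$. Put $\delta_l=2^{k_l}\mathcal E(m_l)$, with $\delta_{n+1}=0$. Theorem 3.1 gives

$$\delta_l\le K\varepsilon_{k_l}+K2^{-L}\delta_{l+1}\le K\varepsilon_{k_l}+\tfrac12\delta_{l+1}.$$

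By (2.7),

$$\sum_{l=0}^n\delta_l\le2K\sum_k\varepsilon_k\lesssim\|f\|^p. \tag{3.9}$$

Next we prove a pointwise inequality. Fix a smooth nonincreasing function $\Gamma$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. For $z\in\mathbb K$ and $a\ge0$ put

$$U(z,a)=a^p\,\Gamma(a/|z|),\qquad U(0,a)=0 .$$

We claim that

$$(|m_l|^p-|m_{l+1}|^p)_+=U(v_l,|m_l|)-U(v_l,|m_{l+1}|). \tag{3.10}$$

Where $v_l=0$, both sides vanish. Elsewhere let $t=|m_{l+1}|/|v_l|$ and use (3.7).

- If $t\le2$, then $|m_{l+1}|\le|m_l|\le2|v_l|$, and both sides equal $|m_l|^p-|m_{l+1}|^p$.
- If $2\le t\le3$, then $|m_l|=|m_{l+1}|$, and both sides vanish.
- If $t\ge3$, then $3|v_l|\le|m_l|\le|m_{l+1}|$, and again both sides vanish.

Summing (3.10) and using $m_{n+1}=0$, we obtain

$$\max_l|m_l|^p\le U(v_0,|m_0|)+\sum_{l=1}^n\big[U(v_l,|m_l|)-U(v_{l-1},|m_l|)\big]. \tag{3.11}$$

For fixed $a$, the function $U(\cdot,a)$ is smooth on $\mathbb K=\mathbb R^d$. Its gradient is $H(a/|z|)Jz$, where $H(t)=-t^{p+1}\Gamma'(t)\ge0$ is supported in $[2,3]$. Uniformly in $a$, the function, its gradient and its Hessian are $O(|z|^p)$, $O(|z|^{p-1})$ and $O(|z|^{p-2})$ respectively. Consequently,

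$$\big|U(z',a)-U(z,a)-H(a/|z|)\operatorname{Re}\big((z'-z)\overline{Jz}\big)\big|\lesssim\psi_p(|z|,|z'-z|).$$

Indeed, for $|z'-z|\le|z|/2$ this is Taylor's formula, and otherwise each term on the left is $O(|z'-z|^p)$.

Put $\xi_l=H(|m_l|/|v_l|)Jv_l$. By (2.6), $\sum_l\Delta(v_{l-1},v_l)\lesssim\|f\|^p$. Integrating (3.11) therefore gives

$$\int\max_l|v_l|^p\,d\mu\lesssim\|f\|^p+\sum_{l=1}^n|\langle v_{l-1}-v_l,\xi_l\rangle|. \tag{3.12}$$

Finally, we estimate the last sum. The function $\chi_1=(1+H)^{q-1}$ is admissible. With $z_l=v_l\chi_1(|m_l|/|v_l|)$ we have $\xi_l=Jz_l-Jv_l$ and $|z_l|\approx|v_l|$. By (2.4) and Theorem 3.1,

$$Q(|v_l|;v_l)+Q^*(|v_l|;\xi_l)\lesssim\mathcal E(v_l)+\mathcal E(z_l)\lesssim2^{-k_l}(\varepsilon_{k_l}+\delta_l). \tag{3.13}$$

Let $s=2\cdot4^{k_{l-1}}$ and $i=k_{l-1}+1$, so that $2s=4^i$ and $i\le k_l$. By (2.1), $v_{l-1}-v_l=(4^L-1)(I-R_s)v_l$. Applying (2.2) with $t=2s$, we get

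$$v_{l-1}-v_l=\frac{4^L-1}2D_iv_l+\frac12D_i(v_{l-1}-v_l).$$

Pair this with $\xi_l$. Estimate the first term by (2.3) with $w=|v_l|$. In the second, move $D_i$ to the other side and use Lemma 2.1(c) with $a=|v_l|$. Together with (3.13), this gives

$$\begin{aligned}
|\langle v_{l-1}-v_l,\xi_l\rangle|&\lesssim2^i\big(Q(|v_l|;v_l)+Q^*(|v_l|;\xi_l)\big)+\Delta(v_{l-1},v_l)\\
&\lesssim\varepsilon_{k_l}+\delta_l+\Delta(v_{l-1},v_l).
\end{aligned}$$

By (2.6), (2.7) and (3.9), the sum over $l$ is $\lesssim\|f\|^p$. Hence (3.12) yields (3.8). □

Without positivity, the ergodic averages are not dominated by the resolvents. We compare the two by a chaining argument of Rademacher–Menshov type; see [23] for such an argument in $L_2$.

**Theorem 3.3** *Let $1<p<\infty$ and $p\ne2$. There is a constant $C_p$, depending only on $p$, with the following property. For every σ-finite measure $\mu$, every linear contraction $T$ of the real or complex space $L_p(\mu)$ and every $f\in L_p(\mu)$,*

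$$\Big\|\sup_{n\ge1}\Big|\frac1n\sum_{m=0}^{n-1}T^mf\Big|\Big\|\le C_p\|f\|. \tag{3.14}$$

*Moreover, $M_nf\to Pf$ almost everywhere, where $P$ is the mean ergodic projection onto $F(T)$.*

*Proof* For $0\le l\le k$ put $b_{l,k}=\|u_l\|^p-\|u_k\|^p+\varepsilon_k$.

First, let $0\le n\le4^{k+1}$. By Lemma 2.5, $e(T^n;u_k)\lesssim e_{k+1}(u_k)\le2\varepsilon_k$. By Lemma 2.1(d) and $\|T^nu_l\|\le\|u_l\|$,

$$\begin{aligned}
\Delta(T^nu_l,u_k)&\lesssim\Delta(u_l,u_k)+|\langle(I-T^n)u_l,Ju_k\rangle|\\
&\le\Delta(u_l,u_k)+e(T^n;u_k)+|\langle u_l-u_k,(I-T^n)^*Ju_k\rangle|\\
&\lesssim\Delta(u_l,u_k)+e(T^n;u_k)\lesssim b_{l,k}.
\end{aligned}$$

The last line uses Lemmas 2.1(c) and 2.2, and (2.6). Since $(|z'|-2|z|)_+^p\lesssim\psi_p(|z|,|z'-z|)$, it follows that

$$\big\|(|T^nu_l|-2|u_k|)_+\big\|^p\lesssim b_{l,k},\qquad0\le n\le4^{k+1}. \tag{3.15}$$

Next, the identity $f=u_l+2\cdot4^lAu_l$ gives

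$$M_{4^l}f=M_{4^l}u_l+2(I-T^{4^l})u_l .$$

Let $m$ be a multiple of $4^l$ with $0\le m<4^{k+1}$. Then $T^mM_{4^l}f$ is a linear combination of the functions $T^nu_l$, $0\le n\le4^{k+1}$, and the moduli of the coefficients sum to at most $5$. Put

$$g_{l,k}=\max_m\big(|T^mM_{4^l}f|-10|u_k|\big)_+,$$

the maximum being over these $4^{k+1-l}$ values of $m$. By (3.15), $\|g_{l,k}\|^p\lesssim4^{k-l}b_{l,k}$.

Let $4^k\le n<4^{k+1}$. The expansion of $n$ in base $4$ splits $\{0,\dots,n-1\}$ into at most three intervals of each length $4^l$, $0\le l\le k$, each starting at a multiple of its length. Thus $M_nf$ is a convex combination of the corresponding functions $T^mM_{4^l}f$, with weights $4^l/n\le4^{l-k}$. Hence

$$|M_nf|\le10|u_k|+g_k,\qquad g_k=3\sum_{l=0}^k4^{l-k}g_{l,k}. \tag{3.16}$$

The inequalities of Minkowski and Hölder give

$$\|g_k\|^p\lesssim\Big(\sum_{l=0}^k4^{(l-k)/q}\,b_{l,k}^{1/p}\Big)^p\lesssim\sum_{l=0}^k4^{(l-k)/q}\,b_{l,k}.$$

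For fixed $\nu=k-l$, Lemma 2.4 gives $\sum_{k\ge\nu}b_{k-\nu,k}\lesssim(\nu+1)\|f\|^p$. Therefore

$$\Big\|\sup_kg_k\Big\|^p\le\sum_{k\ge0}\|g_k\|^p\lesssim\|f\|^p .$$

Now (3.14) follows from (3.16) and Theorem 3.2.

Finally, by the mean ergodic theorem [17, Sect. 2.1], the functions $f_0+(I-T)g$ with $f_0\in F(T)$ and $g\in L_p$ are dense in $L_p$. For such a function $f$ we have $M_nf-Pf=(g-T^ng)/n$. The $p$-th powers of the norms of these differences are summable, so the differences tend to $0$ almost everywhere. By (3.14), the set of $f$ for which $M_nf\to Pf$ almost everywhere is closed. It is therefore all of $L_p$. □

**Corollary 3.4** *Let $1<p<\infty$, $p\ne2$, and let $(T_s)_{s\ge0}$ be a strongly continuous semigroup of linear contractions of $L_p$. For $f\in L_p$ let $\mathcal M_tf=\frac1t\int_0^tT_sf\,ds$, taken in the version that is pointwise continuous in $t$. Then $\|\sup_{t>0}|\mathcal M_tf|\|\le C_p\|f\|$, and $\mathcal M_tf$ converges almost everywhere both as $t\to\infty$ and as $t\to0$.*

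*Proof* For a dyadic rational $t$, the function $\mathcal M_tf$ is the norm limit, as $\nu\to\infty$, of ergodic averages of $T_{2^{-\nu}}$. Apply (3.14) to finitely many such $t$, and then use monotone convergence and continuity in $t$.

It remains to check convergence on dense sets. The fixed vectors and the functions $f=g-T_hg$ span a dense subspace. For the latter and $n\le t\le n+1$,

$$|\mathcal M_tf|\le\frac1n\Big(\int_0^h+\int_n^{n+1+h}\Big)|T_sg|\,ds,$$

and the right side has norm $O(1/n)$. This settles $t\to\infty$. If $f$ lies in the domain of the generator $G$, then $|\mathcal M_tf-f|\le\int_0^t|T_sGf|\,ds\to0$ almost everywhere as $t\to0$. □

We return to the algorithms (1.2) and (1.3). We assume that $(1-\beta_0)I+\beta_0T$ is nonexpansive for some $\beta_0>0$. For nonexpansive $T$ one can take $\beta_0=1$. For a $\lambda$-strict pseudo-contraction and $p>2$ one can take $\beta_0=2\lambda/(p-1)$. This follows from (1.1) and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+(p-1)\|y\|^2$; see [24].

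**Corollary 3.5** *Let $1<p<\infty$, $p\ne2$, and let $T$ be an affine self-mapping of real $L_p$ with $F(T)\ne\emptyset$. Suppose that $(1-\beta_0)I+\beta_0T$ is nonexpansive and $0<\beta<\beta_0$. Then there is $x^*\in F(T)$ with the following properties.*

(i) *The net (1.2), in its pointwise continuous version, satisfies $\sup_t|x_t|\in L_p$. It converges to $x^*$ almost everywhere and in norm as $t\to0$.*

(ii) *If $\alpha_n=(n+1)^{-\gamma}$ with $0<\gamma\le1$, then for every $x_1\in L_p$ the sequence (1.3) satisfies $\sup_n|x_n|\in L_p$. It converges to $x^*$ almost everywhere and in norm.*

*Proof* Fix $z\in F(T)$, let $S$ be the linear part of $(1-\beta_0)I+\beta_0T$, and put $\theta=\beta/\beta_0$. Then $S$ is a contraction and $\beta(x-Tx)=\theta(I-S)(x-z)$. In this proof $M_n$, $R_s$ and $P$ refer to $S$, and constants may depend on $\theta$ and $\gamma$. Put $x^*=z-Pz\in F(T)$.

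Equation (1.2) means that $x_t=z-R_{\theta/t}z$. With $r=s/(1+s)$ we have

$$R_s=\sum_{n\ge1}n(1-r)^2r^{n-1}M_n .$$

The coefficients are positive, sum to $1$, and each tends to $0$ as $s\to\infty$. So (i) follows from Theorem 3.3 and dominated convergence.

For (ii), choose $n_0$ with $\alpha_{n_0}\le1-\theta$. For $n\ge n_0$ define the polynomials

$$\Pi_l(\zeta)=\prod_{i=l}^n(1-\alpha_i-\theta+\theta\zeta)\quad(n_0\le l\le n+1),\qquad W_n=\sum_{l=n_0}^n\alpha_l\Pi_{l+1}.$$

Iterating (1.3) gives

$$x_{n+1}=z+\Pi_{n_0}(S)(x_{n_0}-z)-W_n(S)z. \tag{3.17}$$

The coefficients of $\Pi_l$ are nonnegative, and

$$\Pi_l(1)\le\min\{l/(n+1),\,e^{-(n+1-l)\alpha_n}\}. \tag{3.18}$$

Hence the middle term of (3.17) has norm $O(1/n)$. It is therefore dominated in $L_p$ and tends to $0$ almost everywhere.

Write $(\zeta-1)W_n(\zeta)=\sum_mc_{n,m}\zeta^m$. Then

$$W_n(S)=\sum_{m\ge1}mc_{n,m}M_m,\qquad\sum_mmc_{n,m}=W_n(1)=1-\Pi_{n_0}(1)\to1 .$$

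Put $d_l=\alpha_l-\alpha_l^2-\alpha_{l+1}$. Since $\theta(1-\zeta)\Pi_{l+1}=(1-\alpha_l)\Pi_{l+1}-\Pi_l$, we have

$$\theta(1-\zeta)W_n=\alpha_n(1-\alpha_n)-\alpha_{n_0}\Pi_{n_0}+\sum_{l=n_0}^{n-1}d_l\Pi_{l+1}.$$

Here $|d_l|\lesssim\alpha_l^2$ and $\sum_l\alpha_l\Pi_{l+1}(1)\le1$. Together with (3.18) and $\alpha_l\to0$, this gives $\sum_m|c_{n,m}|\to0$. Moreover,

$$\sum_mm|c_{n,m}|\lesssim n\Pi_{n_0}(1)+\sum_{l=n_0}^{n-1}|d_l|(n-l)\Pi_{l+1}(1).$$

The right side is bounded in $n$. For $\gamma=1$, this follows from $d_l=O(l^{-3})$ and the first bound in (3.18). For $\gamma<1$, the second bound shows that the terms with $l<n/2$ contribute $O(n^2e^{-n\alpha_n/2})$, and the others $O(\alpha_n^2\sum_\nu\nu e^{-\nu\alpha_n})=O(1)$.

Thus $|W_n(S)z|\lesssim\sup_m|M_mz|$. By Theorem 3.3 and Toeplitz's summation theorem, $W_n(S)z\to Pz$ almost everywhere. In view of (3.17), this proves (ii). □

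*Remark 3.6* The limit $x^*$ need not be the fixed point of minimum norm, although it is identified as such in [1]. In $\ell_4^2$ take $v=(1,2)$, $z=(8,-1)$, the contractive projection $Sx=(x_1+8x_2)v/17$, and $Tx=z+Sx$. Since both coordinates of $v$ are nonzero, Lemmas 2.1(a) and 2.2 give $e(S;x)\gtrsim\|x\|^2\|x-Sx\|^2$, so $T$ is a strict pseudo-contraction. Here $F(T)=z+\mathbb Rv$ and $x^*=z$. But $\langle v,Jz\rangle=510\neq0$, so $z$ does not minimize the norm on $F(T)$.

*Remark 3.7* The results above compare with earlier work as follows.

(i) Theorem 3.3 removes positivity from Akcoglu's theorem for all $p\in(1,2)\cup(2,\infty)$. By [13–16], it extends neither to $p=1$ or $p=2$ nor to power-bounded operators. The best constant $C_p$ is not determined here.

(ii) For affine self-mappings of $L_p$, $p\neq2$, Corollary 3.5 strengthens the norm convergence studied in [1] to dominated almost everywhere convergence. It requires no order assumption and no weak continuity of the duality mapping. It applies in particular to $T=\sum_i\eta_iT_i$, where the $T_i$ are affine nonexpansive mappings with a common fixed point and the fixed weights $\eta_i>0$ sum to $1$. In that case $F(T)=\bigcap_iF(T_i)$ by strict convexity.

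(iii) The proofs use linearity and the adjoint operator. They do not decide the corresponding question for general nonlinear nonexpansive mappings.
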